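# THE EXACT CONVERGENCE RATE OF SMOOTH MARGIN BOOSTING ON A FIXED TRAINING SET

Claude

*Autonomous unpublished manuscript*

Rudin, Schapire and Daubechies proved that, on each separable training set, coordinate ascent boosting and approximate coordinate ascent boosting come within $\varepsilon$ of the maximum margin in $\mathcal O(\varepsilon^{-(3+\delta)})$ iterations. Under the same assumptions, we reduce this to $\mathcal O(\varepsilon^{-2})$. The new exponent is exact for the smooth margin on every training set and for every admissible weak learning algorithm. The earlier lower bound of order $\varepsilon^{-3}$ turns out to rest on a hypothesis that no training set satisfies. We also prove an $\mathcal O(\varepsilon^{-2})$ bound for Breiman's arc-gv, show that the example weights of all three algorithms converge, and give a modified step size that needs only $\mathcal O(\varepsilon^{-1}\log(1/\varepsilon))$ iterations. The main tool is an analogue of the perceptron cycling theorem for relative entropy.

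## 1. Introduction

A boosting algorithm builds a weighted vote of weak classifiers, adding one classifier at each iteration. The best known example is Freund and Schapire's AdaBoost [7]. Schapire et al. [17] bounded the generalization error of such a vote in terms of its *margins* on the training examples. AdaBoost need not make the smallest margin as large as possible [15], and several algorithms have been designed to do so.

Three of these differ from AdaBoost only by a correction to the step size, and require no tuning. One is Breiman's arc-gv [4], which computes the correction from the current margin. The other two are *coordinate ascent boosting* and *approximate coordinate ascent boosting*, due to Rudin, Schapire and Daubechies [16], which compute it from the *smooth margin*. All three converge to the maximum margin $\rho$. This paper is about how fast they do so on a given training set. Its main contributions are as follows.

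- Both smooth margin algorithms reach accuracy $\varepsilon$ in $\mathcal O(\varepsilon^{-2})$ iterations. On every run, the gap between $\rho$ and the smooth margin after $t$ iterations is of exact order $t^{-1/2}$.
- Over an entire infinite run of arc-gv, only $\mathcal O(\varepsilon^{-2})$ iterations have margin below $\rho-\varepsilon$. This exponent is also best possible.
- For all three algorithms the distribution over the training examples converges, and the edges converge to $\rho$.

These statements assume only that the weak learning algorithm returns an edge of at least $\rho$. They need no uniqueness or nondegeneracy condition.

### 1.1. Rates of convergence to the maximum margin

The closest earlier work is [16]. Its Theorem 5.2 gives an explicit bound of order $\varepsilon^{-(3-\rho)/(1-\rho)}$ for the smooth margin algorithms, and its Theorem 6.1 gives the same bound for the best iterate of arc-gv. Its strongest rate, Theorem 5.3, is $\mathcal O(\varepsilon^{-(3+\delta)})$ for the smooth margin algorithms, for any $\delta>0$, with a constant that depends on the training set. We know of no published improvement for these algorithms.

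Theorem 5.4 of [16] appears to rule out such an improvement. It says that if every edge equals $\rho$, then approximate coordinate ascent boosting admits no exponent below 3. That implication is correct, but we show that its hypothesis never holds. The edges are forced to exceed $\rho$ often enough to change the exponent. This agrees with the observation in [16] that the algorithms run faster in experiments than their bounds predict.

Rates of order $(\ln m)/\varepsilon^2$, where $m$ is the number of examples, are known for other step sizes. These include AdaBoost$^*$ of Rätsch and Warmuth [13], the method of Shalev-Shwartz and Singer [18], the shrinkage rules of Telgarsky [19], and the mirror descent steps of Freund, Grigas and Mazumder [6]. Each is tuned to the accuracy or to the number of iterations; [6] also removes the tuning at a logarithmic cost. Those bounds are uniform over training sets of a given size. Ours, like Theorem 5.3 of [16], concern each fixed training set. The constants in our $\mathcal O(\varepsilon^{-2})$ bounds are explicit, but they can be very large, so the gain is in the dependence on $\varepsilon$.

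### 1.2. Boundedness theorems

The gap between $\rho$ and the smooth margin equals $\Phi/s$, where $s$ is the total weight of the vote and $\Phi$ is a convex function that we call the *deficit*. The analysis in [16] allows $\Phi$ to grow roughly like $\sqrt s$, and this produces the exponent 3. We prove that $\Phi$ stays bounded. Adding up the worst-case increases of single steps cannot show this, because that series diverges.

The perceptron cycling theorem, proved by Block and Levin [3], overcomes a similar difficulty in Euclidean space. Related results are due to Amaldi and Hauser [1] for relaxation methods, and to Meshulam [12] and Bauschke and Tung [2] for products of projections. Harks [8, 9] has recently proved robust versions and applied them to the Frank–Wolfe method. From the classical proofs we borrow the idea of organizing the argument by the dimension spanned by a set of update directions.

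Boosting updates are projections in relative entropy [11]. The curvature of that geometry degenerates as example weights approach zero, so the Euclidean theorems do not apply directly. We construct instead a potential function that stays uniformly close to $\Phi$ and never increases.

Section 2 gives the notation and the algorithms. Section 3 introduces the deficit and states the stability theorem. Sections 4 and 5 treat the smooth margin algorithms and arc-gv, and Section 6 describes a faster variant. The proofs are in Sections 7 and 8.

## 2. Notation and the algorithms

We work in the setting of [16]. There are $m$ examples and $n$ weak classifiers. The entry $M_{ij}$ of the $m\times n$ matrix $\mathbf M$ is $+1$ if classifier $j$ is correct on example $i$, and $-1$ otherwise. Every column contains a $-1$. With $\Delta_m$ the probability simplex, the maximum margin is

$$\rho:=\max_{\boldsymbol\lambda\in\Delta_n}\min_i(\mathbf M\boldsymbol\lambda)_i=\min_{\mathbf p\in\Delta_m}\max_j(\mathbf p^T\mathbf M)_j .$$

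We assume separability, so $0<\rho<1$ and $m\ge2$. The distributions attaining the minimum are called *minimax*. They form a polytope $P^*$.

For $\boldsymbol\lambda\in\mathbb R^n_+$, let

$$F(\boldsymbol\lambda):=\sum_ie^{-(\mathbf M\boldsymbol\lambda)_i},\qquad d_i(\boldsymbol\lambda):=\frac{e^{-(\mathbf M\boldsymbol\lambda)_i}}{F(\boldsymbol\lambda)}.$$

For $\boldsymbol\lambda\ne\mathbf 0$, the margin and the smooth margin are

$$\mu(\boldsymbol\lambda):=\frac{\min_i(\mathbf M\boldsymbol\lambda)_i}{\|\boldsymbol\lambda\|_1},\qquad G(\boldsymbol\lambda):=\frac{-\ln F(\boldsymbol\lambda)}{\|\boldsymbol\lambda\|_1}.$$

They satisfy $G<\mu\le\rho$. We write $\mathbf d_t,\mu_t,g_t,s_t$ for the values of $\mathbf d,\mu,G,\|\cdot\|_1$ at the iterate $\boldsymbol\lambda_t$.

Each algorithm starts at $\boldsymbol\lambda_1=\mathbf 0$. At iteration $t$, the weak learning algorithm returns a column $j_t$ whose *edge* $r_t:=(\mathbf d_t^T\mathbf M)_{j_t}$ is at least $\rho$. In the *nonoptimal case* any such column is allowed. In the *optimal case* it must have the largest edge. All results cover the nonoptimal case unless we say otherwise. With $\gamma_t:=\tanh^{-1}r_t$, the update is

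$$\boldsymbol\lambda_{t+1}=\boldsymbol\lambda_t+\alpha_t\mathbf e_{j_t},\qquad \alpha_t=\gamma_t-\tanh^{-1}\theta_t. \tag{2.1}$$

We call $\theta_t$ the *target*. AdaBoost has $\theta_t=0$. The algorithms studied here run AdaBoost until the first iteration $\tilde1$ at which $F<1$, that is, $G>0$. For $t\ge\tilde1$ they use the following targets.

| Algorithm | Target $\theta_t$ |
|---|---|
| Algorithm 1 (coordinate ascent boosting) | $g_{t+1}$ |
| Algorithm 2 (approximate coordinate ascent boosting) | $g_t$ |
| arc-gv | $\mu_t$ |

Algorithm 1 maximizes $G$ along the coordinate $j_t$. By Proposition 4.2 and equation (4.4) of [16], when $g_t>0$ this line search has a unique solution $\alpha_t>0$, which satisfies (2.1) with $\theta_t=g_{t+1}\ge g_t$.

Separating the correctly and incorrectly classified examples gives, as in equation (4.1) of [16],

$$\frac{F(\boldsymbol\lambda_t+\alpha\mathbf e_{j_t})}{F(\boldsymbol\lambda_t)}=\frac{1+r_t}2e^{-\alpha}+\frac{1-r_t}2e^{\alpha}=\frac{\cosh(\gamma_t-\alpha)}{\cosh\gamma_t}. \tag{2.2}$$

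Taking the logarithmic derivative at $\alpha=\alpha_t$ shows that the target is the edge left after the update:

$$(\mathbf d_{t+1}^T\mathbf M)_{j_t}=\theta_t. \tag{2.3}$$

Also, $F$ does not increase when $0\le\theta_t\le r_t$. By induction, all three algorithms satisfy

$$0<g_t\le\theta_t\le\rho\le r_t<1\qquad(t\ge\tilde1). \tag{2.4}$$

We abbreviate

$$x_t:=\rho-g_t,\qquad \xi_t:=\rho-\theta_t,\qquad u_t:=r_t-\rho,\qquad b:=1-\rho^2 .$$

## 3. The deficit function $\Phi(\boldsymbol\lambda)$

Let $\mathbf A$ be the matrix with entries $M_{ij}-\rho$. Denote its columns by $\mathbf a_j$ and its rank by $N$, so that $1\le N\le\min(m,n)$. Then $P^*=\{\mathbf p\in\Delta_m:\mathbf p^T\mathbf a_j\le0\text{ for all }j\}$. Define

$$\Phi(\boldsymbol\lambda):=\ln\sum_ie^{-(\mathbf A\boldsymbol\lambda)_i}=\rho\|\boldsymbol\lambda\|_1+\ln F(\boldsymbol\lambda),\qquad\Phi_t:=\Phi(\boldsymbol\lambda_t).$$

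Thus $\Phi_t=s_tx_t$ for $t>1$. Exact coordinate descent on $\Phi$ would use the target $\rho$, as in the algorithm AdaBoost$_\varrho$ of [13] with $\varrho=\rho$. The three algorithms above do not know $\rho$, and they overshoot.

**Proposition 3.1 (Recursive equation for the deficit).** *Let $f(w):=\int_\rho^w\frac{v-\rho}{1-v^2}\,dv$, which is nonnegative. A step (2.1) with $0\le\theta_t\le\rho\le r_t$ satisfies $\alpha_t\ge u_t+\xi_t$ and*

$$\Phi_{t+1}-\Phi_t=f(\theta_t)-f(r_t)\le\min\Big\{\ln2,\ \frac{\xi_t^2-u_t^2}{2b},\ \frac{\alpha_t\xi_t}2\Big\}. \tag{3.1}$$

Our constants involve one condition measure of $\mathbf M$. For $S\subseteq\{1,\dots,n\}$, let $P_S:=\{\mathbf p\in\Delta_m:\mathbf p^T\mathbf a_j=0\text{ for all }j\in S\}$. Let $\mathcal Z$ be the finite set of all vertices of all these polytopes, and put

$$\omega:=\min\{|\mathbf z^T\mathbf a_j|:\ \mathbf z\in\mathcal Z,\ 1\le j\le n,\ \mathbf z^T\mathbf a_j\ne0\}.$$

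**Proposition 3.2 (Size of $\omega$).** $(m+1)^{-(m+1)}\le\omega\le1-\rho$.

The next theorem is the main tool. It says that small overshoots cannot accumulate, whatever the starting point and whatever the number, order and lengths of the steps.

**Theorem 3.1 (Stability of the deficit).** *Let $0<\delta\le1$ and $\eta(\delta):=(\omega^2\delta/36)^{2^{N-1}}$. Consider any sequence $\boldsymbol\lambda_{t+1}=\boldsymbol\lambda_t+\alpha_t\mathbf e_{j_t}$, $t\ge t_0$, in $\mathbb R_+^n$ such that*

$$\alpha_t\ge0\qquad\text{and}\qquad(\mathbf d_{t+1}^T\mathbf M)_{j_t}\ge\rho-\eta(\delta).$$

*Then $\Phi_t\le\Phi_{t_0}+\delta$ for all $t\ge t_0$.*

## 4. Convergence of the smooth margin algorithms

Theorem 3.1 applies once the target is close to $\rho$. The following lemma controls the iterations before that. Let $C_m:=2\ln m+2$.

**Lemma 4.1 (The initial phase).** *We have $\tilde1\le2+2\rho^{-2}\ln m$. For $0<\eta\le1$, let $t_\eta$ be the first $t\ge\tilde1$ with $x_t\le\eta$, or $\infty$ if there is none. For each of the three algorithms,*

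$$\Phi_t\le C_m/\eta\quad(\tilde1\le t\le t_\eta),\qquad\xi_t\le\eta\quad(t\ge t_\eta).$$

**Theorem 4.1 (The deficit is bounded).** *For Algorithm 1, Algorithm 2 and arc-gv, $\Phi_t\le B$ for all $t\ge\tilde1$, where*

$$B=(2\ln m+3)\,(6/\omega)^{2^N}.$$

*In the optimal case one may instead take*

$$B=256\,(2\ln m+3)\,(m/\omega)^3 .$$

Equivalently, $\rho-g_t\le B/s_t$. Lemma 5.4 of [16] gives $\rho-g_t=\mathcal O(s_t^{-\nu})$ for $\nu<1/2$. The stronger estimate yields our main result.

**Theorem 4.2 (Convergence rate).** *For Algorithms 1 and 2 and every $t>\tilde1$,*

$$\rho-\mu_t<\rho-g_t\le\sqrt{\frac B{t-\tilde1}} .$$

*Hence both the margin and the smooth margin are within $\varepsilon$ of $\rho$ for all $t\ge\tilde1+B\varepsilon^{-2}$.*

To show that this rate is exact, we first describe the limiting behavior of a run. Let $H(\mathbf p):=-\sum_ip_i\ln p_i$ and $H^*:=\max_{\mathbf p\in P^*}H(\mathbf p)$. A point mass has all edges equal to $\pm1$ and so is not minimax. Hence $H^*>0$.

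**Theorem 4.3 (Convergence of the weights).** *On every run of Algorithm 1, Algorithm 2 or arc-gv, we have $r_t\to\rho$ and $\alpha_t\to0$, and the finite limits*

$$L:=\lim_t\Phi_t,\qquad\mathbf d_\infty:=\lim_t\mathbf d_t,\qquad\kappa:=\lim_ts_t(\rho-\mu_t)$$

*exist. They satisfy $L\ge H^*$ and $\kappa=L+\ln\max_id_{\infty,i}\ge0$. In the optimal case $\mathbf d_\infty$ is minimax.*

**Theorem 4.4 (The rate is exact on every run).** *On every run of Algorithm 1 or 2,*

$$\frac{(1-\rho^2)L}4\le\liminf_{t\to\infty}t(\rho-g_t)^2\le\limsup_{t\to\infty}t(\rho-g_t)^2\le\frac{(1-\rho^2)L}2, \tag{4.1}$$

*and $(\rho-\mu_t)/(\rho-g_t)\to\kappa/L$.*

Given $L$, this determines the error of the smooth margin up to a factor $\sqrt2$. It also settles the status of the earlier lower bound.

**Corollary 4.1 (The edges cannot stay at $\rho$).** *On every run of Algorithm 1 or 2,*

$$\limsup_{t\to\infty}\frac{r_t-\rho}{\rho-g_t}\ge1 .$$

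*In particular, no matrix $\mathbf M$ admits a run satisfying the hypothesis "$r_t=\rho$ for all $t$" of Theorem 5.4 of [16].*

## 5. Convergence of arc-gv

The margin of arc-gv need not increase at each step, and the bound in [16] concerns the first iteration at which it comes within $\varepsilon$ of $\rho$. We lower the exponent from $(3-\rho)/(1-\rho)$ to 2, and we count all iterations at which the margin is not within $\varepsilon$.

**Theorem 5.1 (Convergence rate for arc-gv).** *On every run of arc-gv:*

1. *At most $1+B\varepsilon^{-2}$ iterations $t\ge\tilde1$ have $\mu_t<\rho-\varepsilon$.*
2. *If $\kappa>0$, then (4.1) holds with $\mu_t$ and $\kappa$ in place of $g_t$ and $L$.*

When $\kappa>0$, the true margin of each of the three algorithms therefore converges at the exact rate $t^{-1/2}$. When $\kappa=0$, Algorithms 1 and 2 have $\rho-\mu_t=o(t^{-1/2})$, and for arc-gv we assert only part 1. In the optimal case, $\kappa=0$ requires a special matrix.

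**Proposition 5.1 (A criterion for $\kappa>0$).** *Let $I$ be the set of examples that have positive weight under some minimax distribution. If the uniform distribution on $I$ is not minimax, then $\kappa>0$ on every optimal-case run of each of the three algorithms.*

The following example shows that the exponent 2 cannot be lowered for the true margin of any of the three algorithms, and that the constant $1/4$ in (4.1) is attained.

**Proposition 5.2 (An example with exact asymptotics).** *Let*

$$\mathbf M=\begin{pmatrix}-1&1&1\\-1&1&1\\1&-1&1\\1&1&-1\end{pmatrix}.$$

*In the optimal case, all three algorithms have $L=\frac13\ln54$ and $\kappa=\frac13\ln2$. For Algorithms 1 and 2, $t(\rho-g_t)^2\to\frac2{27}\ln54$. For arc-gv, $t(\rho-\mu_t)^2\to\frac2{27}\ln2$.*

## 6. A faster smooth margin algorithm

Once the deficit is bounded, the rate depends only on how quickly $s_t$ grows. Theorem 3.1 requires the target to approach $\rho$, but it may do so arbitrarily slowly. This suggests lowering the target of Algorithm 2 slightly, so that the steps are longer.

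**Theorem 6.1 (A rate close to $1/t$).** *Fix a sequence $\nu_t\in(0,1]$ with $\nu_t\to0$ and $\sum_t\nu_t=\infty$, and use the target $\theta_t=(1-\nu_t)g_t$ for $t\ge\tilde1$. There is a constant $C$, depending only on $\mathbf M$ and $(\nu_t)$, such that on every run*

$$\rho-\mu_t<\rho-g_t\le\frac C{\sum_{\ell=\tilde1}^{t-1}\nu_\ell}\qquad(t>\tilde1).$$

With $\nu_t=1/\ln(t+2)$, accuracy $\varepsilon$ is reached and kept after $\mathcal O(\varepsilon^{-1}\log(1/\varepsilon))$ iterations. The rule uses neither $\varepsilon$ nor any constant depending on $\mathbf M$.

## 7. Proofs from Section 3

Write $\mathrm{KL}(\mathbf p\|\mathbf q):=\sum_ip_i\ln(p_i/q_i)$. Since $\ln d_i(\boldsymbol\lambda)=-(\mathbf A\boldsymbol\lambda)_i-\Phi(\boldsymbol\lambda)$, every $\mathbf p\in\Delta_m$ satisfies

$$H(\mathbf p)-\mathbf p^T\mathbf A\boldsymbol\lambda=\Phi(\boldsymbol\lambda)-\mathrm{KL}(\mathbf p\|\mathbf d(\boldsymbol\lambda)). \tag{7.1}$$

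For $\mathbf p,\mathbf d\in\Delta_m$, Pinsker's inequality gives

$$|(\mathbf p-\mathbf d)^T\mathbf a_j|=|((\mathbf p-\mathbf d)^T\mathbf M)_j|\le\|\mathbf p-\mathbf d\|_1\le\sqrt{2\,\mathrm{KL}(\mathbf p\|\mathbf d)}. \tag{7.2}$$

**Proof of Proposition 3.1.** First, $\alpha_t=\int_{\theta_t}^{r_t}dv/(1-v^2)\ge r_t-\theta_t=u_t+\xi_t$. By (2.2) and the substitution $v=\tanh w$,

$$\Phi_{t+1}-\Phi_t=\int_{\gamma_t-\alpha_t}^{\gamma_t}(\rho-\tanh w)\,dw=\int_{\theta_t}^{r_t}\frac{\rho-v}{1-v^2}\,dv=f(\theta_t)-f(r_t).$$

The first bound follows from $f(\theta_t)\le f(0)\le\int_0^1dv/(1+v)=\ln2$.

For the second, $1-v^2\ge b$ on $[\theta_t,\rho]$ and $1-v^2\le b$ on $[\rho,r_t]$. Hence $f(\theta_t)\le\xi_t^2/(2b)$ and $f(r_t)\ge u_t^2/(2b)$.

The third uses the argument of Lemma 5.1 of [16]. Since $\tanh$ is concave on $[0,\infty)$, its integral over $[\gamma_t-\alpha_t,\gamma_t]$ is at least $\alpha_t(r_t+\theta_t)/2$. So $\Phi_{t+1}-\Phi_t\le\alpha_t(\xi_t-u_t)/2\le\alpha_t\xi_t/2$. $\square$

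**Proof of Proposition 3.2.** The unit vectors are vertices of $P_\emptyset$, and $\mathbf M$ has an entry $+1$. This gives $\omega\le1-\rho$.

The number $\rho$ is the minimum of $w$ subject to $\mathbf p\in\Delta_m$ and $(\mathbf p^T\mathbf M)_j\le w$ for all $j$. An optimal vertex solves a nonsingular system of order $m+1$ with coefficients in $\{0,\pm1\}$ and an integer right-hand side. By Cramer's rule and Hadamard's inequality, $Q\rho$ is an integer for some positive integer $Q\le(m+1)^{(m+1)/2}$.

Each $\mathbf z\in\mathcal Z$ solves a nonsingular system of order $m$ with coefficients in $\{0,\pm1\}$ and right-hand entries in $\{0,1,\rho\}$. So $QQ'\mathbf z$ is integral for some positive integer $Q'\le m^{m/2}$. Then $\mathbf z^T\mathbf a_j=(\mathbf z^T\mathbf M)_j-\rho$ is an integer multiple of $1/(QQ')$, which gives the lower bound. $\square$

The proof of Theorem 3.1 needs an error bound in the spirit of Hoffman's [10], but in relative entropy and valid however small the entries of the distribution are. We obtain it from a sign-preserving decomposition of the kind studied by Rockafellar [14]. Write $S(\mathbf p):=\{j:\mathbf p^T\mathbf a_j=0\}$.

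**Lemma 7.1 (Error bounds in relative entropy).** *The vertices of $P^*$ lie in $\mathcal Z$. Moreover, for every $\mathbf p\in\Delta_m$:*

1. *If $|\mathbf p^T\mathbf a_j|\le\omega/2$, there is $\mathbf q\in\Delta_m$ with $S(\mathbf q)\supseteq S(\mathbf p)\cup\{j\}$ and $\mathrm{KL}(\mathbf q\|\mathbf p)\le2|\mathbf p^T\mathbf a_j|/\omega$.*
2. *If $u:=\max_j\mathbf p^T\mathbf a_j\le\omega/(2m)$, there is $\mathbf q\in P^*$ with $\mathrm{KL}(\mathbf q\|\mathbf p)\le2mu/\omega$.*

**Proof.** Consider a polytope cut out of $\Delta_m$ by constraints of the form $\mathbf q^T\mathbf a_j\ge0$ or $\mathbf q^T\mathbf a_j\le0$. A vertex $\mathbf z$ is the unique solution of the constraints active at it, so it is also a vertex of $P_{S(\mathbf z)}$. Thus all vertices of such a polytope lie in $\mathcal Z$. This applies to $P^*$.

It also applies to the polytope obtained by requiring $\mathbf q^T\mathbf a_j\ge0$ whenever $\mathbf p^T\mathbf a_j\ge0$, and $\mathbf q^T\mathbf a_j\le0$ whenever $\mathbf p^T\mathbf a_j\le0$. That polytope contains $\mathbf p$. By Carathéodory's theorem, $\mathbf p=\sum_k\pi_k\mathbf z_k$ is a convex combination of at most $m$ of its vertices. By construction $S(\mathbf z_k)\supseteq S(\mathbf p)$. Each nonzero $\mathbf z_k^T\mathbf a_j$ has the sign of $\mathbf p^T\mathbf a_j$ and has absolute value at least $\omega$.

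Suppose we delete terms of total weight $\tau\le1/2$ and renormalize. The result $\mathbf q$ satisfies $q_i\le p_i/(1-\tau)$ for all $i$. Therefore

$$\mathrm{KL}(\mathbf q\|\mathbf p)\le-\ln(1-\tau)\le2\tau .$$

For part 1, delete the terms with $\mathbf z_k^T\mathbf a_j\ne0$. These numbers have a common sign, so $\tau\omega\le|\mathbf p^T\mathbf a_j|$.

For part 2, delete the terms with $\mathbf z_k\notin P^*$. Each has $\mathbf z_k^T\mathbf a_j\ge\omega$ for some $j$, and the common sign gives $\pi_k\omega\le\mathbf p^T\mathbf a_j\le u$. Hence $\tau\le mu/\omega$. $\square$

**Proof of Theorem 3.1.** Put $c:=\omega^2/36$ and $\eta:=\eta(\delta)$. Define

$$\delta_N:=\delta,\qquad\delta_k:=c\,\delta_{k+1}^2\quad(0\le k<N).$$

Then $c\delta_0=(c\delta)^{2^N}=\eta^2$. So, for $0\le k<N$,

$$\eta\le\sqrt{\delta_k}=\frac{\omega\,\delta_{k+1}}6,\qquad\delta_k\le\frac{\delta_{k+1}}{36}. \tag{7.3}$$

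Let $k(\mathbf p)$ be the dimension of the span of $\{\mathbf a_j:j\in S(\mathbf p)\}$. Our potential gives a bonus to distributions under which many independent columns have edge exactly $\rho$:

$$\begin{aligned}V(\boldsymbol\lambda)&:=\max_{\mathbf p\in\Delta_m}\big\{H(\mathbf p)-\mathbf p^T\mathbf A\boldsymbol\lambda+\delta_{k(\mathbf p)}\big\}\\&=\Phi(\boldsymbol\lambda)+\max_{\mathbf p\in\Delta_m}\big\{\delta_{k(\mathbf p)}-\mathrm{KL}(\mathbf p\|\mathbf d(\boldsymbol\lambda))\big\}.\end{aligned} \tag{7.4}$$

The two forms agree by (7.1). For $\mathbf p'$ near $\mathbf p$ we have $S(\mathbf p')\subseteq S(\mathbf p)$, so the objective is upper semicontinuous and the maximum is attained. The second form shows that $\Phi\le V\le\Phi+\delta$. It therefore suffices to prove that $V(\boldsymbol\lambda_{t+1})\le V(\boldsymbol\lambda_t)$.

Let $\mathbf p$ attain the maximum at $\boldsymbol\lambda_{t+1}$. Write $\mathbf d:=\mathbf d_{t+1}$, $j:=j_t$ and $k:=k(\mathbf p)$. Using the same $\mathbf p$ at $\boldsymbol\lambda_t$ gives

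$$V(\boldsymbol\lambda_t)\ge V(\boldsymbol\lambda_{t+1})+\alpha_t\,\mathbf p^T\mathbf a_j .$$

So we need only show that $\mathbf p^T\mathbf a_j\ge0$.

Suppose instead that $\mathbf p^T\mathbf a_j=-\beta<0$. Then $\mathbf a_j$ is outside the span of the columns indexed by $S(\mathbf p)$, and in particular $k<N$. Comparing $\mathbf p$ with $\mathbf d$ in (7.4) gives $\mathrm{KL}(\mathbf p\|\mathbf d)\le\delta_k$. By hypothesis $\mathbf d^T\mathbf a_j\ge-\eta$. Thus (7.2) and (7.3) yield

$$\beta\le\eta+\sqrt{2\delta_k}\le\tfrac52\sqrt{\delta_k}=\tfrac5{12}\,\omega\,\delta_{k+1}<\omega/2 .$$

Part 1 of Lemma 7.1 now provides $\mathbf q$ with

$$S(\mathbf q)\supseteq S(\mathbf p)\cup\{j\},\qquad k(\mathbf q)\ge k+1,\qquad\mathrm{KL}(\mathbf q\|\mathbf p)\le\tfrac56\delta_{k+1}.$$

The support of $\mathbf q$ is contained in that of $\mathbf p$. Hence $\mathbf p_\tau:=\mathbf p+\tau(\mathbf q-\mathbf p)$ lies in $\Delta_m$ for all small $\tau$ of either sign. Also $S(\mathbf p_\tau)\supseteq S(\mathbf p)$, so $k(\mathbf p_\tau)\ge k$. By the maximality of $\mathbf p$, the function $\tau\mapsto\mathrm{KL}(\mathbf p_\tau\|\mathbf d)$ has a local minimum at 0. Its derivative there is $\sum_{i:p_i>0}(q_i-p_i)\ln(p_i/d_i)$, which must vanish. This is Csiszár's Pythagorean identity [5],

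$$\mathrm{KL}(\mathbf q\|\mathbf d)=\mathrm{KL}(\mathbf q\|\mathbf p)+\mathrm{KL}(\mathbf p\|\mathbf d).$$

It follows that

$$\delta_{k(\mathbf q)}-\mathrm{KL}(\mathbf q\|\mathbf d)\ge\tfrac16\delta_{k+1}-\mathrm{KL}(\mathbf p\|\mathbf d)>\delta_k-\mathrm{KL}(\mathbf p\|\mathbf d).$$

This contradicts the maximality of $\mathbf p$. $\square$

## 8. Convergence proofs

**Proof of Lemma 4.1.** Let $c:=-\frac12\ln(1-\rho^2)\ge\rho^2/2$. By (2.2), each AdaBoost step lowers $\ln F$ by at least $c$. Since $\ln F(\boldsymbol\lambda_1)=\ln m$ and $\ln F(\boldsymbol\lambda_{\tilde1-1})\ge0$, we get $(\tilde1-2)c\le\ln m$. This proves the bound on $\tilde1$.

Next,

$$c-f(0)=\int_0^\rho\frac{2v-\rho}{1-v^2}\,dv\ge0,$$

because the numerator is antisymmetric about $\rho/2$ and $1/(1-v^2)$ is increasing. Each AdaBoost step raises $\Phi$ by at most $f(0)\le\min(c,\ln2)$. Hence

$$\Phi_{\tilde1}\le\ln m+(\tilde1-2)c+\ln2\le C_m-1 .$$

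Now let $t\ge\tilde1$ and $\Delta:=\Phi_{t+1}-\Phi_t$. By (2.4), $\xi_t\le x_t$. So (3.1) gives $\Delta\le1$ and $2\Delta\le\alpha_tx_t$. Then $s_{t+1}x_{t+1}=s_tx_t+\Delta\le s_{t+1}x_t$, so $x_t$ is nonincreasing. This proves $\xi_t\le\eta$ for $t\ge t_\eta$.

We claim that $x_{t+1}(\Phi_{t+1}+1)\le x_t(\Phi_t+1)$. This is clear if $\Delta\le0$. If $0<\Delta\le1$, then

$$\begin{aligned}\Phi_{t+1}(\Phi_{t+1}+1)&=\Phi_t(\Phi_t+1)+\Delta(2\Phi_t+1+\Delta)\\&\le(\Phi_t+2\Delta)(\Phi_t+1)\le s_{t+1}x_t(\Phi_t+1),\end{aligned}$$

and dividing by $s_{t+1}$ proves the claim. Since $x_{\tilde1}<1$, it follows that $x_t(\Phi_t+1)\le C_m$ for all $t\ge\tilde1$.

For $\tilde1<t\le t_\eta$ we have $x_{t-1}>\eta$, and so $\Phi_t\le\Phi_{t-1}+1\le C_m/\eta$. The case $t=\tilde1$ was shown above. $\square$

**Proof of Theorem 4.1.** *The nonoptimal case.* Take $\eta=\eta(1)=(\omega/6)^{2^N}$. Lemma 4.1 gives $\Phi_t\le C_m/\eta$ up to iteration $t_\eta$. If $t_\eta$ is finite, then by Lemma 4.1 and (2.3), Theorem 3.1 applies with $t_0=t_\eta$ and $\delta=1$. In all cases $\Phi_t\le C_m/\eta+1\le(C_m+1)/\eta$.

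*The optimal case.* Here a potential with only two levels suffices. Put

$$h:=\omega/m,\qquad\delta:=h^2/32,\qquad\eta:=h^3/128 .$$

By Lemma 4.1 we need only consider $t\ge t_\eta$. Define

$$\Psi_t:=\max_{\mathbf p\in P^*}\{H(\mathbf p)-\mathbf p^T\mathbf A\boldsymbol\lambda_t\}=\Phi_t-\min_{\mathbf p\in P^*}\mathrm{KL}(\mathbf p\|\mathbf d_t),\qquad U_t:=\max(\Phi_t,\Psi_t+\delta).$$

Then $\Phi_t\le U_t\le\Phi_t+\delta$.

Choose at most $m$ vertices of $P^*$ whose affine hull contains $P^*$, and let $\mathbf p^*$ be their average. These vertices lie in $\mathcal Z$, so for each $j$,

$$\text{either }\ \mathbf p^T\mathbf a_j=0\ \text{ for all }\mathbf p\in P^*,\qquad\text{or }\ (\mathbf p^*)^T\mathbf a_j\le-h. \tag{8.1}$$

The sequence $W_t:=-(\mathbf p^*)^T\mathbf A\boldsymbol\lambda_t$ is nonnegative and nondecreasing, and $W_t\le\Phi_t$ by (7.1). We will show that

$$U_{t+1}-U_t\le\tfrac12(W_{t+1}-W_t)\qquad(t\ge t_\eta). \tag{8.2}$$

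We first check that $\Phi_{t+1}\le U_t$. This is clear if $\Phi_{t+1}\le\Phi_t$. Otherwise (3.1) gives $u_t<\xi_t\le\eta$. In the optimal case $u_t=\max_j\mathbf d_t^T\mathbf a_j$, so part 2 of Lemma 7.1 gives

$$\Phi_t\le\Psi_t+2\eta/h=\Psi_t+\delta/2 .$$

Since $\eta\le\omega\le1-\rho\le b$, (3.1) also gives $\Phi_{t+1}-\Phi_t\le\eta^2/(2b)\le\eta/2\le\delta/2$. Thus $\Phi_{t+1}\le\Psi_t+\delta\le U_t$.

Inequality (8.2) is trivial unless $U_{t+1}>U_t$. In that case, by what we just proved, $U_{t+1}=\Psi_{t+1}+\delta\ge\Phi_{t+1}$. The distribution $\mathbf p\in P^*$ attaining $\Psi_{t+1}$ then has $\mathrm{KL}(\mathbf p\|\mathbf d_{t+1})\le\delta$. By (2.3) and (7.2),

$$-\mathbf p^T\mathbf a_{j_t}\le\eta+\sqrt{2\delta}\le h/2 .$$

Under either alternative in (8.1) we therefore have $-\mathbf p^T\mathbf a_{j_t}\le-\frac12(\mathbf p^*)^T\mathbf a_{j_t}$. Hence

$$U_{t+1}-U_t\le\Psi_{t+1}-\Psi_t\le-\alpha_t\,\mathbf p^T\mathbf a_{j_t}\le\tfrac12(W_{t+1}-W_t),$$

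which is (8.2). Summing gives

$$\Phi_t\le U_t\le U_{t_\eta}+\tfrac12W_t\le C_m/\eta+\delta+\tfrac12\Phi_t .$$

So $\Phi_t\le2(C_m+1)/\eta=256(2\ln m+3)(m/\omega)^3$. $\square$

**Proof of Theorem 4.2 and of Theorem 5.1, part 1.** For Algorithms 1 and 2, $\xi_\ell$ equals $x_{\ell+1}$ or $x_\ell$. Since $x_\ell$ is nonincreasing, $\alpha_\ell\ge\xi_\ell\ge x_t$ for $\tilde1\le\ell<t$. Thus $s_t\ge(t-\tilde1)x_t$, and

$$(t-\tilde1)x_t^2\le s_tx_t=\Phi_t\le B .$$

For arc-gv, $\xi_t=\rho-\mu_t$. Let $t$ be the $k$th iteration from $\tilde1$ onward with $\xi_t>\varepsilon$. Each of the previous $k-1$ such iterations added more than $\varepsilon$ to the total weight, so $s_t\ge(k-1)\varepsilon$. Therefore $(k-1)\varepsilon^2\le s_t\xi_t\le\Phi_t\le B$. $\square$

**Proof of Theorem 4.3.** By the bounds just proved, $\xi_t\to0$ for all three algorithms. Given $\delta\in(0,1]$, Theorem 3.1 thus applies from every sufficiently large $t_0$. This gives $\limsup\Phi_t\le\liminf\Phi_t+\delta$. Since $\delta$ is arbitrary, $\Phi_t$ converges to a finite limit $L$. Applying (7.1) with $\mathbf p\in P^*$ shows that $L\ge H^*$.

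By Proposition 3.1,

$$u_t^2\le\xi_t^2+2b(\Phi_t-\Phi_{t+1}). \tag{8.3}$$

So $u_t\to0$, and then $\alpha_t\to0$ by (2.1).

Let $\mathbf p$ be a limit point of $(\mathbf d_t)$. Along a subsequence, $\mathrm{KL}(\mathbf p\|\mathbf d_t)\to0$. Choose $c>0$ such that $|\mathbf p^T\mathbf a_j|\ge2c$ for all $j\notin S(\mathbf p)$. Then choose $t_0$ in the subsequence so large that, for all $t\ge t_0$,

$$u_t<c\qquad\text{and}\qquad\mathrm{KL}(\mathbf p\|\mathbf d_{t_0})+\Phi_t-\Phi_{t_0}\le c^2/2 .$$

We show by induction that

$$\mathrm{KL}(\mathbf p\|\mathbf d_t)=\mathrm{KL}(\mathbf p\|\mathbf d_{t_0})+\Phi_t-\Phi_{t_0}\qquad(t\ge t_0). \tag{8.4}$$

This is trivial at $t_0$. If it holds at $t$, then (7.2) gives $|\mathbf p^T\mathbf a_{j_t}|\le u_t+c<2c$, so $\mathbf p^T\mathbf a_{j_t}=0$. The left side of (7.1) is then unchanged by step $t$, and (8.4) holds at $t+1$.

By (8.4), $\mathrm{KL}(\mathbf p\|\mathbf d_t)$ converges, and the subsequence shows that its limit is 0. Hence $\mathbf d_t\to\mathbf p=:\mathbf d_\infty$. The assertions about $\kappa$ follow from

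$$0\le s_t(\rho-\mu_t)=\max_i(-\mathbf A\boldsymbol\lambda_t)_i=\Phi_t+\ln\max_id_{t,i}. \tag{8.5}$$

In the optimal case $\max_j\mathbf d_t^T\mathbf a_j=u_t\to0$, so $\mathbf d_\infty\in P^*$. $\square$

**Proof of Theorem 4.4 and of Theorem 5.1, part 2.** Put $\Lambda:=L$ for Algorithms 1 and 2, and $\Lambda:=\kappa$ for arc-gv. In each case $\Lambda>0$. Since $\alpha_t\to0$ and $s_t\ge s_{\tilde1}>0$, we have $s_{t+1}/s_t\to1$. Hence $s_t\xi_t\to\Lambda$ for all three algorithms. As $\xi_t\to0$, it follows that $s_t\to\infty$.

Both $r_t$ and $\theta_t$ tend to $\rho$, so $\alpha_t=(1+o(1))(\xi_t+u_t)/b$. Therefore

$$s_{t+1}^2-s_t^2=\Big(\frac2b+o(1)\Big)(s_t\xi_t+s_tu_t).$$

The terms are nonnegative and their sum diverges, so

$$s_T^2=\Big(\frac2b+o(1)\Big)(\Lambda T+\Sigma_T),\qquad\Sigma_T:=\sum_{t=\tilde1}^{T-1}s_tu_t. \tag{8.6}$$

Since $\Sigma_T\ge0$, we get $\liminf s_T^2/T\ge2\Lambda/b$.

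For the other direction, the series $\sum_t(\Phi_t-\Phi_{t+1})$ converges and $s_t^2$ increases to infinity. Kronecker's lemma gives

$$\sum_{t=\tilde1}^{T-1}s_t^2(\Phi_t-\Phi_{t+1})=o(s_T^2).$$

Multiplying (8.3) by $s_t^2$ and summing, we obtain

$$\sum_{t=\tilde1}^{T-1}(s_tu_t)^2\le(\Lambda^2+o(1))T+o(s_T^2).$$

The inequality $w\le\Lambda/2+w^2/(2\Lambda)$ then yields $\Sigma_T\le(\Lambda+o(1))T+o(s_T^2)$. Substituting in (8.6) gives $\limsup s_T^2/T\le4\Lambda/b$.

Thus all limit points of $t/s_t^2$ lie in $[b/(4\Lambda),\,b/(2\Lambda)]$. The stated bounds follow because $s_t(\rho-g_t)\to L$ and $s_t(\rho-\mu_t)\to\kappa$. The same two limits give the ratio $\kappa/L$. $\square$

**Proof of Corollary 4.1.** Suppose that $u_t\le cx_t$ for some $0\le c<1$ and all large $t$. We have $\xi_t/x_t\to1$, and $f(\rho+w)=(1+o(1))w^2/(2b)$ as $w\to0$. The identity in (3.1) then gives

$$\Phi_{t+1}-\Phi_t\ge(1-c^2-o(1))\frac{x_t^2}{2b}.$$

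By (4.1), $\sum_tx_t^2=\infty$. This contradicts Theorem 4.1. $\square$

**Proof of Proposition 5.1.** Suppose $\kappa=0$, and let $\mathbf v_t:=-\mathbf A\boldsymbol\lambda_t$. By (8.5), $\max_kv_{t,k}$ is nonnegative and tends to 0. Given $i\in I$, take $\mathbf p\in P^*$ with $p_i>0$. Since $\mathbf p^T\mathbf v_t\ge0$, we have $p_iv_{t,i}\ge-\max_kv_{t,k}$. So $v_{t,i}\to0$, and $d_{\infty,i}=e^{-L}$ for every $i\in I$.

In the optimal case $\mathbf d_\infty\in P^*$, so it vanishes outside $I$. The uniform distribution on $I$ is therefore minimax. $\square$

**Proof of Proposition 5.2.** Let $w_j$ be the total weight of the examples misclassified by column $j$. Then $w_1+w_2+w_3=1$, and the edges are $1-2w_j$. So $\rho=1/3$, and the minimax distributions are those with every $w_j=1/3$.

The first two examples always have equal weights, so Theorem 4.3 gives $\mathbf d_\infty=(\frac16,\frac16,\frac13,\frac13)$. Since $\mathbf d_\infty^T\mathbf A=\mathbf 0$, (7.1) gives $L=H(\mathbf d_\infty)=\frac13\ln54$. Hence $\kappa=L-\ln3=\frac13\ln2$.

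As in the proof of Theorem 4.4, $s_t\xi_t\to\Lambda>0$. So $\xi_t>0$ for large $t$, and $\xi_{t+1}/\xi_t\to1$. The three entries of $\mathbf d_t^T\mathbf A$ sum to zero. For large $t$ they are $u_t$ in column $j_t$, $-\xi_{t-1}$ in column $j_{t-1}$, and $\xi_{t-1}-u_t$ in the remaining column.

Step $t$ lowers the first entry by $u_t+\xi_t$. The other two entries share this amount in proportion to their weights $w_j$, which tend to $1/3$. Thus

$$u_{t+1}=\max(-\xi_{t-1},\ \xi_{t-1}-u_t)+(\tfrac12+o(1))(u_t+\xi_t).$$

With $\chi_t:=u_t/\xi_t$, this becomes

$$\chi_{t+1}=\tfrac12\max(\chi_t-1,\ 3-\chi_t)+o(1+\chi_t).$$

The map $\chi\mapsto\frac12\max(\chi-1,3-\chi)$ fixes 1 and has Lipschitz constant $1/2$. So $|\chi_{t+1}-1|\le(\frac12+o(1))|\chi_t-1|+o(1)$, and $\chi_t\to1$.

In (8.6) we now have $\Sigma_T/T\to\Lambda$, so $s_T^2/T\to4\Lambda/b$. The limits in the proposition therefore equal $b\Lambda/4=2\Lambda/9$. $\square$

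**Proof of Theorem 6.1.** As in Section 2, $g_t>0$ and $0\le\theta_t\le\rho$ for $t\ge\tilde1$. Now $\xi_t=x_t+\nu_tg_t$, so

$$\rho\nu_t\le\xi_t\le x_t+\nu_t .$$

By Proposition 3.1, $s_t\ge\rho\sum_{\ell=\tilde1}^{t-1}\nu_\ell\to\infty$. It therefore suffices to bound $\Phi_t$ uniformly over $t$ and over runs.

Let $\eta:=\eta(1)$, and let $t_1\ge\tilde1$ be the first iteration from which $\nu_t\le\eta/4$ always holds. Put $\tau_t:=\alpha_t/s_{t+1}\in(0,1)$. For $t\ge t_1$, (3.1) gives $s_{t+1}x_{t+1}\le s_tx_t+\alpha_t(x_t+\eta/4)/2$, that is,

$$x_{t+1}-\eta/4\le(1-\tau_t/2)(x_t-\eta/4). \tag{8.7}$$

Since $\prod_{t=t_1}^{T-1}(1-\tau_t)=s_{t_1}/s_T\to0$, we have $\sum_t\tau_t=\infty$. So there is a first $t_2\ge t_1$ with $x_{t_2}\le\eta/2$, and by (8.7) the bound $x_t\le\eta/2$ persists afterward. Thus $\xi_t\le\eta$ for $t\ge t_2$, and Theorem 3.1 gives $\Phi_t\le\Phi_{t_2}+1$ for those $t$.

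Finally, the runs stopped at $t_2$ form a tree with at most $n$ branches at each node and no infinite path. By König's lemma this tree is finite. So $\Phi$ is bounded on it, and the bound is uniform over runs. $\square$

## 9. Conclusions

On any fixed training set, the smooth margin algorithms and arc-gv keep $s_t(\rho-g_t)$ bounded. This lowers the exponent in their iteration bounds to 2, and it leads to the convergence of their example weights. For the smooth margin of Algorithms 1 and 2, the resulting rate $t^{-1/2}$ holds from above and below on every run. The weak learning algorithm can affect the constant but not the exponent. The exponent comes from the steps shrinking too quickly, and a slightly lower target gives a rate close to $1/t$.

### 9.1. Open problems

Our constant $B$ is polynomial in $m/\omega$ in the optimal case, but doubly exponential in the rank of $\mathbf A$ in the nonoptimal case. Is a singly exponential bound possible there? We have shown that the constant $1/4$ in (4.1) is attained, but we have not determined whether $1/2$ can be lowered. Finally, when $\kappa=0$, Theorem 5.1 limits how many inaccurate iterates arc-gv produces but not how late they occur. Does $\rho-\mu_t=\mathcal O(t^{-1/2})$ hold in that case too?
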